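# The Capacity of Decentralized Online Personalized Mean Estimation Under Agent-Level Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much collaboration can accelerate online personalized mean estimation when differential privacy covers each agent's entire data stream, and hence also its mean and its class. The speed-up over local estimation turns out to be a finite resource: its integral over logarithmic time is bounded. For a large number $M$ of agents with bounded data, any fixed number of classes, and any privacy level, we give a single-letter description of all achievable speed-ups as functions of class and time. It holds for horizons $T$ ranging from a large polynomial to nearly exponential in $M$. The converse covers fully interactive algorithms on the complete graph, and it is matched on every connected graph by an algorithm that uses no oracle. For equally likely classes, the best sustained speed-up is $(c^*+o(1))M/\ln T$ with an explicit constant $c^*$.

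## I. Introduction

Collaborative learning, with federated learning [1] as its best-known form, lets agents with little data benefit from the data of others. When the agents have different objectives, an agent gains mainly from peers whose distribution resembles its own. Personalized algorithms therefore usually begin by finding those peers. This conflicts with privacy, since the group to which an agent belongs is often the most sensitive fact about it.

A basic model for this question is collaborative online personalized mean estimation, introduced by Asadi *et al.* [2]. Every agent observes a stream of samples, agents in the same hidden class share a mean, and each agent wants an accurate estimate at all times. Galante *et al.* [3] added a communication graph, and Yakimenka *et al.* [4] added differential privacy (DP) [6]. Our starting point is the work of Yakimenka, Lin, Rosnes, and Kliewer [5], which imposes both constraints. It shows that, with an oracle for the classes and sufficiently small privacy noise, consensus improves the mean squared error (MSE) of local estimation by a constant factor for all large times. The guarantee in [4], [5] protects one sample at a time. The released running means converge to the true means, so every agent's mean and class are eventually disclosed to its neighbors.

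We ask how much collaboration can help when the *whole stream* of an agent is protected against all other agents. Our main result (see Theorem 1) answers this with exact constants. Let the speed-up of a class at time $t$ be the local MSE divided by the achieved MSE. Whether prescribed speed-ups are achievable depends only on their integrals against $\mathrm{d}t/t$, and the achievable integrals, divided by $M$, form an explicit convex region. The region is the same for all connected graphs. For equally likely classes we evaluate the optimum in closed form (see Corollary 1). We also show that a permanent constant-factor gain, as obtained in [5], is impossible under this notion of privacy (see Corollary 2).

Our privacy notion is also known as user-level local DP. For a single estimate of a common mean, its minimax rate is known up to logarithmic factors [7], [8]. Kent *et al.* [8] also show that a fixed number of users cannot drive the risk to zero, which is a precursor of Corollary 2. An exact constant for one Gaussian sample per user at high privacy is given in [9]. Continual user-level estimation has been studied with a trusted curator [10], [11], and locally for tracking population statistics that change rarely [12], [13]. To our knowledge, neither the trade-off across time nor its exact form was known, even for one class. It cannot in general be attained by repeating one-shot estimators on fresh agents (see Proposition 2).

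Several ingredients are borrowed. Our randomizer is an online form of PrivUnitG [14], itself a variant of PrivUnit [15], obtained through Doob's $h$-transform. Online randomizers with correlated noise appear in [13] for sparse sign sequences. Localizing a mean before refining it is standard [7], [8], [16], as is combining the factorization of a transcript with the van Trees inequality [17]. The main new step is a causal inequality that charges the Fisher information released at time $t$ at the price $1/t$ against a single privacy budget (see Lemma 4), together with an algorithm that meets it.

## II. Preliminaries

### A. Notation

Let $[n]\triangleq\{1,\dots,n\}$, let $\|\cdot\|$ be the Euclidean norm, and let $x_+\triangleq\max(x,0)$. A standard Gaussian random variable (RV) is denoted by $G$, its density by $\varphi$, and its tail by $Q(z)\triangleq\Pr[G>z]$. Thresholds may be infinite, in which case $\varphi(z)=z\varphi(z)=0$. For the privacy level $\epsilon\in(0,\infty)$, put
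$$\lambda\triangleq \mathrm e^{\epsilon}-1,\qquad N(z)\triangleq1+\lambda Q(z).$$
Constants in $O(\cdot)$ may depend on the fixed model parameters. They never depend on $M$, $T$, $t$, the graph, or the unknown distributions.

### B. Differential Privacy

**Definition 1.** Let $\Pi_t$ be the transcript of all messages sent on all links up to time $t$. An algorithm is *$\epsilon$-private* if
$$\Pr[\Pi_t\in\mathcal A\mid x]\le \mathrm e^\epsilon\Pr[\Pi_t\in\mathcal A\mid x']$$
for all $t$, all measurable $\mathcal A$, and all data sets $x,x'$ that differ only in the samples of one agent, in any number of them.

The estimates are not messages, so an agent may use its own raw data in its own estimate. Recall that adding independent Laplace noise of scale $s/\epsilon$ to each coordinate of a vector with $\ell_1$-sensitivity $s$ gives $\epsilon$-DP [6].

We need to privatize a vector $x\in\mathbb R^J$ with $\|x\|\le1$ whose coordinates arrive one at a time. For a threshold $z$ and $\tau\in[0,1]$, let
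$$u_z(\tau,v)\triangleq1+\lambda\Pr[v+\sqrt{1-\tau}\,G>z]\in[1,\mathrm e^\epsilon].$$
Write $\tau_j=\sum_{i\le j}x_i^2$ and $W_j=\sum_{i\le j}x_iY_i$. On receiving $x_j$, the *online randomizer* outputs $Y_j$ with conditional density
$$\varphi(y)\,\frac{u_z(\tau_j,W_{j-1}+x_jy)}{u_z(\tau_{j-1},W_{j-1})}.\tag{1}$$

**Lemma 1.** Expression (1) is a probability density. For fixed $x$, the output $Y$ has density $u_z(\|x\|^2,\langle x,y\rangle)/N(z)$ with respect to the standard Gaussian measure on $\mathbb R^J$. For every $\alpha\in\mathbb R^J$,
$$\mathbb E\langle\alpha,Y\rangle=\frac{\lambda\varphi(z)}{N(z)}\langle\alpha,x\rangle,\qquad \mathbb E\langle\alpha,Y\rangle^2\le\|\alpha\|^2+\lambda\langle\alpha,x\rangle^2 .$$

*Proof:* The first claim follows from $\mathbb E[u_z(\tau+x_j^2,v+x_jG)]=u_z(\tau,v)$. The second follows by telescoping, since $u_z(0,0)=N(z)$.

Under the Gaussian measure, with $G$ independent of $Y$, the RV $G_1=\langle x,Y\rangle+\sqrt{1-\|x\|^2}\,G$ is standard Gaussian. Moreover, $\langle\alpha,Y\rangle=\langle\alpha,x\rangle G_1+G_2$, where $G_2$ is centered, independent of $G_1$, and has variance $\|\alpha\|^2-\langle\alpha,x\rangle^2$. The randomizer reweights this law by $(1+\lambda\mathbb 1\{G_1>z\})/N(z)$. We have $\mathbb E[G\mathbb 1\{G>z\}]=\varphi(z)$ and $\mathbb E[G^2\mathbb 1\{G>z\}]=Q(z)+z\varphi(z)$. This gives the stated mean and the second moment $\|\alpha\|^2+\langle\alpha,x\rangle^2\lambda z\varphi(z)/N(z)$. Finally, $z\varphi(z)\le1\le N(z)$. ∎

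### C. Standard Inequalities

Besides the inequalities of Hoeffding and Bernstein, we use the following known results.

**Lemma 2.**

(a) (Van Trees [18].) Let $\theta$ have density $\rho^{-1}\cos^2(\pi(\theta-\theta_0)/(2\rho))$ on $[\theta_0-\rho,\theta_0+\rho]$. Suppose an observation has a density that is continuously differentiable in $\theta$, with bounded score and Fisher information $I(\theta)$. Then every estimator satisfies $\mathbb E(\hat\theta-\theta)^2\ge(\mathbb E I(\theta)+\pi^2/\rho^2)^{-1}$.

(b) ([19, Ch. 4].) If $V=\sum_iV_i$ has variance $1$ and the $V_i$ are independent and centered, then $|\mathbb Ef(V)-\mathbb Ef(G)|\le3\sum_i\mathbb E|V_i|^3$ for every $1$-Lipschitz $f$.

(c) ([20, Thm. 3.4].) If $F$ is a convex $\ell$-Lipschitz function of independent RVs in $[-L,L]$, then $\Pr[F\ge\mathbb EF+s]\le\exp(-s^2/(16L^2\ell^2))$ for $s>0$.

## III. Model and Algorithm

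### A. System Model (Problem Formulation)

There are $M$ agents on a connected graph $\mathcal G$ of diameter $d$. Their classes $C_a\in[K]$ are independent, with $\Pr[C_a=k]=p_k>0$. At times $t=1,2,\dots$, agent $a$ receives independent samples $X_a^{(t)}\sim D_{C_a}$, with running mean $\bar X_a^{(t)}$.

The tuple $D=(D_1,\dots,D_K)$ is an arbitrary member of the family $\mathcal D$ defined as follows. Each $D_k$ is supported on $[-L,L]$ and has mean $\mu_k$ and variance $\sigma_k^2\le\sigma^2$, and $\mu_{k+1}-\mu_k\ge\Delta>0$. We assume $(K-1)\Delta+2\sigma<2L$, so that all classes can have variance $\sigma^2$. The parameters $K,p,L,\sigma,\Delta,\epsilon$ are fixed and public, and the graph is public. No agent knows $D$ or any class label, including its own.

At each time, the agents exchange a bounded number of messages with their neighbors in a fixed order. Each message and each estimate $\hat\mu_a^{(t)}$ is drawn from an arbitrary kernel, given the agent's samples so far and the messages it has sent or received. Internal randomness is covered by conditioning, and shared randomness counts as an initial public message. The MSE of class $k$ and the average MSE are
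$$R_k(t)\triangleq\frac1M\sum_{a\in[M]}\mathbb E\big[(\hat\mu_a^{(t)}-\mu_k)^2\mid C_a=k\big],\qquad R(t)\triangleq\sum_kp_kR_k(t).$$
The worst-case MSE of the local sample mean is $\sigma^2/t$.

**Definition 2.** A *profile* is a tuple $g$ of continuous functions $g_1,\dots,g_K:[0,1]\to(0,\infty)$. An algorithm *supports* $g$ on $[T_0,T]$ if, for all $D\in\mathcal D$, $k\in[K]$, and $T_0\le t\le T$,
$$\frac{\sigma^2}{t\,R_k(t)}\ge\frac{M}{\ln T}\;g_k\!\left(\frac{\ln t}{\ln T}\right).$$

Our goal is to find all profiles that can be supported privately. The answer is given by the following set. For $z\in[-\infty,\infty]^K$, let
$$\bar N(z)\triangleq\sum_kp_kN(z_k),\qquad\beta_k(z)\triangleq\frac{p_k\lambda\varphi(z_k)}{\bar N(z)}.$$

**Definition 3.** A *design* is a measure $\omega$ on $[-\infty,\infty]^K$ with $\int N(z_k)\,\mathrm d\omega=1$ for every $k$. Let $c_k(\omega)\triangleq\int\beta_k^2\bar N\,\mathrm d\omega$. The *capacity region* is
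$$\mathcal B\triangleq\{c\in\mathbb R^K:\text{ for some design }\omega,\ 0\le c_k\le c_k(\omega)\text{ for all }k\}.$$

Designs have mass at most $1$ and form a weakly compact convex set. Hence, $\mathcal B$ is compact and convex. Note that $\bar N\,\mathrm d\omega$ is a probability measure.

### B. The Algorithm

Algorithm 1 takes a profile $g$, a design $\omega$ with all $c_k(\omega)>0$, a small $\eta\in(0,1/10)$, and a large constant $A_0$. Set
$$J=\lfloor\eta^{-1}\ln T\rfloor,\qquad t_j=\lceil \mathrm e^{\eta j}\rceil,\qquad m=\lceil A_0\ln M\rceil,$$
$$w_{j,k}=(1-2\eta)^2\frac{g_k(j/J)}{\sum_{i\in[J]}g_k(i/J)},\qquad P_{j,k}=\sum_{i\in[j]}t_iw_{i,k}.$$

Fix disjoint groups $\mathcal S_0,\dots,\mathcal S_J$ of $m$ agents each, called *scouts*. They maintain rough public estimates $\nu_{j,k}$ of the class means, called *anchors*. The remaining $M'$ agents are *reporters*. They describe their deviations from the anchors through the online randomizer.

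The algorithm runs in epochs. In each epoch, sums are collected along a spanning tree of depth at most $d$, and the root broadcasts the results. We allot $2d$ time steps for this. Epoch $0$ starts at time $m$. Epoch $j\ge1$ starts as soon as epoch $j-1$ has ended and $t\ge t_j$.

---

**Algorithm 1**

*Epoch 0.* Compute the anchors $\nu_{1,k}$ and the private labels $\hat C_a$ as in Section III-C. Each reporter $a$ draws a threshold vector $Z_a$ from the law $N(z_k)\,\omega(\mathrm dz)$, where $k=\hat C_a$.

*Epoch $j\in[J]$.* Each agent $a$, with $k=\hat C_a$, computes $V_{a,j}=\sqrt{t_j}\,(\bar X_a^{(t_j)}-\nu_{j,k})/\sigma$.

1. A scout in $\mathcal S_j$ clips $V_{a,j}$ to $[-8/\eta,8/\eta]$ and places it in coordinate $k$ of an otherwise zero vector in $\mathbb R^K$. It releases this vector with Laplace noise of scale $16/(\eta\epsilon)$.
2. A reporter sets $x_{a,j}=\sqrt{w_{j,k}}\,V_{a,j}$ if $\sum_{i\le j}w_{i,k}V_{a,i}^2\le1$, and $x_{a,j}=0$ otherwise. It obtains $Y_{a,j,k}$ by feeding $x_{a,j}$ to its online randomizer with threshold $Z_{a,k}$. For $l\ne k$, it draws $Y_{a,j,l}$ as a fresh standard Gaussian RV.
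3. For every $k\in[K]$, the root collects the average $E_{j,k}$ of the $k$-th coordinates released by $\mathcal S_j$, and the average $B_{j,k}$ of $\beta_k(Z_a)Y_{a,j,k}$ over all reporters. It broadcasts
$$\nu_{j+1,k}=\nu_{j,k}+\frac{\sigma E_{j,k}}{p_k\sqrt{t_j}},\qquad\tilde\mu_{j,k}=\frac1{P_{j,k}}\sum_{i\in[j]}\Big(t_iw_{i,k}\nu_{i,k}+\frac{\sigma\sqrt{t_iw_{i,k}}}{c_k(\omega)}B_{i,k}\Big).$$

*Output at time $t$.* Let $j$ be the last completed epoch. Agent $a$ outputs the projection of $\tilde\mu_{j,\hat C_a}$ onto $[\bar X_a^{(t)}-r_t,\bar X_a^{(t)}+r_t]$, where $r_t=5L\sqrt{(\ln M)/t}$. Before epoch $1$ ends, it outputs $\bar X_a^{(t)}$.

---

Each link carries $O(J)$ real numbers in total.

### C. Decision Rule

The pairwise tests of [2]–[5] are unavailable under Definition 1. Given $C_a$, any test by agent $a$ of whether $C_b=C_a$ has type-I and type-II error probabilities summing to at least $2/(1+\mathrm e^\epsilon)$. Each agent therefore classifies only itself.

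Let $h=\min(\Delta/8,\eta\sigma/4)$ and $\mathcal H=h\mathbb Z\cap[-L-2h,L+2h]$. Each scout in $\mathcal S_0$ releases $(\mathbb 1\{\bar X_a^{(m)}\le x\})_{x\in\mathcal H}$ with Laplace noise of scale $|\mathcal H|/\epsilon$. The anchor $\nu_{1,k}$ is the smallest $x\in\mathcal H$ at which the average release is at least $p_1+\dots+p_{k-1}+p_k/2$, or $0$ if there is none. Every agent then sets
$$\hat C_a=\arg\min_k|\bar X_a^{(m)}-\nu_{1,k}|.$$

For the analysis, define the *ideal run* as the run with the same randomness in which each $\hat C_a$ is replaced by $C_a$. Call the anchors of epoch $j$ *good* if $|\nu_{j,k}-\mu_k|\le\eta\sigma/\sqrt{t_j}$ for all $k$.

**Lemma 3.** Let $A_0$ be large enough, given $\eta$, and let $(J+1)m\le M$. With probability $1-O(M^{-8})$, we have $\hat C_a=C_a$ for all $a$, and the anchors of all epochs of the ideal run are good.

*Proof:* By the inequalities of Hoeffding and Bernstein, the following hold with probability $1-O(M^{-8})$:

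- $|\bar X_a^{(m)}-\mu_{C_a}|\le h$ for all $a$;
- the cumulative class frequencies in $\mathcal S_0$ are within $\min_kp_k/5$ of their means;
- all averaged noise terms of epoch $0$ are at most $\min_kp_k/5$ in absolute value.

The average release is then below the $k$-th level for $x<\mu_k-h$ and above it for $x\ge\mu_k+h$. Thus $|\nu_{1,k}-\mu_k|\le2h$, and these anchors are good since $t_1=2$. Each $\bar X_a^{(m)}$ is within $3h$ of its own anchor and at least $\Delta-3h\ge5h$ from the others, so all labels are correct.

Now condition on good anchors in epoch $j$ of the ideal run. They are independent of the data of $\mathcal S_j$. For a scout of class $k$,
$$\mathbb EV_{a,j}=\sqrt{t_j}\,(\mu_k-\nu_{j,k})/\sigma,\qquad\mathbb EV_{a,j}^2\le1+\eta^2.\tag{2}$$
Clipping changes the mean by at most $(\eta/8)\mathbb EV_{a,j}^2\le\eta/4$. By Bernstein's inequality, $E_{j,k}/p_k$ is within $\eta/4$ of the clipped mean, except with probability $O(M^{-9})$. In that case $|\nu_{j+1,k}-\mu_k|\le\eta\sigma/(2\sqrt{t_j})$, which suffices because $t_{j+1}\le4t_j$. A union bound over $k$ and the at most $M$ epochs completes the proof. ∎

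## IV. Privacy and Convergence

We show that Algorithm 1 is private, that it supports every profile whose integral lies in the interior of $\mathcal B$, and that no algorithm goes beyond $\mathcal B$.

### A. Privacy

**Proposition 1.** Algorithm 1 is $\epsilon$-private.

*Proof:* All messages are functions of the scouts' releases and the reporters' pairs $(Z_a,Y_a)$. The joint density of these variables has one factor per agent, and the samples of an agent enter only its own factor. A scout's factor is that of a Laplace mechanism, so it changes by at most a factor $\mathrm e^\epsilon$.

For a reporter, $\|x_a\|\le1$ always holds. By Lemma 1, its factor with respect to the product of $\omega$ and the standard Gaussian measure on $\mathbb R^{JK}$ is
$$N(z_k)\cdot\frac{u_{z_k}(\|x_a\|^2,\langle x_a,y_{\cdot,k}\rangle)}{N(z_k)}\in[1,\mathrm e^\epsilon],\qquad k=\hat C_a,$$
whatever its samples and the anchors are. ∎

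### B. Convergence

**Theorem 1.** Let $g$ be a profile and $\gamma_k\triangleq\int_0^1g_k(v)\,\mathrm dv$. There is a constant $A$ such that the following hold whenever $M\ge A$ and
$$A\ln M\le\ln T\le\frac{M}{A\ln M}.$$

(i) If $\gamma$ is in the interior of $\mathcal B$, then on every connected graph, Algorithm 1 with suitable $\omega,\eta,A_0$ supports $g$ on $[Ad\ln M,T]$, and in particular on $[M^2,T]$.

(ii) If $\gamma\notin\mathcal B$, then no $\epsilon$-private algorithm supports $g$ on $[M^2,T]$, even on the complete graph.

*Proof of (i):* Choose $\omega$ with $c_k\triangleq c_k(\omega)>\gamma_k$ for all $k$. Then choose $\eta$ such that
$$\frac{(1+\eta)^2}{(1-\eta)(1-9\eta)}\cdot\frac{\gamma_k}{c_k}<1\quad\text{for all }k.\tag{3}$$
Take $A_0$ from Lemma 3, and finally take $A$ large. In this proof, constants may depend on $g,\omega,\eta,A_0$, but not on $A$.

There are $O(\ln T\ln M)=O(M/A)$ scouts, so $M'\ge(1-\eta)M$. Fix $k$, and drop it from $w$, $P$, $\nu$, and $\tilde\mu$. All $w_i$ are of order $1/\ln T$, and $t_i/t_l\le2\mathrm e^{-\eta(l-i)}$ for $i\le l$.

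In Steps 1 and 2 we consider the ideal run, conditioned on any outcome of the scouts for which all anchors are good. The reporters are then independent and identically distributed, and those of class $k$ satisfy (2).

*Step 1: Truncation is rare.* For a reporter of class $k$, let $F=(\sum_{i\in[J]}w_iV_{a,i}^2)^{1/2}$. By (2), $\mathbb EF\le(1-2\eta)\sqrt{1+\eta^2}\le1-\eta$.

The function $F$ is the norm of an affine map of the samples, so it is convex. The rows of the linear part have inner products $\sigma^{-2}\sqrt{w_iw_l\,t_i/t_l}$ for $i\le l$. This Gram matrix has row sums $O(1/\ln T)$, so the squared Lipschitz constant of $F$ is $O(1/\ln T)$. Lemma 2(c) gives $\Pr[F>1]\le T^{-\delta}$ for a constant $\delta>0$. Since $T\ge M^A$, this is at most $M^{-8}$. By the Cauchy–Schwarz inequality,
$$\Big|\mathbb E[x_{a,i}\mid C_a=k]-\sqrt{t_iw_i}\,\frac{\mu_k-\nu_i}{\sigma}\Big|\le\sqrt{2w_i}\,M^{-4}.\tag{4}$$

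*Step 2: Error of the public estimate.* Given its class, a reporter's threshold vector is independent of its samples. Reporters of other classes contribute mean zero to $B_{i,k}$. Hence, by Lemma 1,
$$\mathbb EB_{i,k}=p_k\int\beta_k(z)\lambda\varphi(z_k)\,\mathrm d\omega\cdot\mathbb E[x_{a,i}\mid C_a=k]=c_k\,\mathbb E[x_{a,i}\mid C_a=k].$$
By (4), the bias of $\tilde\mu_j$ is at most
$$\sqrt2\,\sigma M^{-4}P_j^{-1}\sum_{i\le j}\sqrt{t_i}\,w_i=O(M^{-4}t_j^{-1/2}).$$

For the variance, let $\alpha_i=\sqrt{t_iw_i}\,\mathbb 1\{i\le j\}$, so that $\|\alpha\|^2=P_j$. By Minkowski's inequality,
$$\mathbb E[\langle\alpha,x_a\rangle^2\mid C_a=k]\le\Big(\sum_i\alpha_i\sqrt{2w_i}\Big)^2=O(P_j/\ln T).$$
The unconditional law of $Z_a$ is $\bar N\,\mathrm d\omega$, so $\mathbb E\beta_k(Z_a)^2=c_k$. Lemma 1 now gives
$$\mathbb E\big[\beta_k(Z_a)^2\langle\alpha,Y_{a,\cdot,k}\rangle^2\big]\le c_kP_j\,(1+O(1/\ln T)).$$
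The random part of $\tilde\mu_j$ is $\sigma/(c_kP_j)$ times the average of $\beta_k(Z_a)\langle\alpha,Y_{a,\cdot,k}\rangle$ over the $M'$ reporters. Since $P_j=O(t_j/\ln T)$, the squared bias is negligible in comparison. For large $A$,
$$\mathbb E(\tilde\mu_j-\mu_k)^2\le\frac{(1+\eta)\sigma^2}{c_kM'P_j}.\tag{5}$$

*Step 3: Delay.* Epoch $j$ ends at time $f_j=\max(f_{j-1},t_j)+2d$, where $f_0=m+2d$. The lag $f_j-t_j$ grows by at most $2d$ per epoch. It stops growing once $t_j-t_{j-1}\ge2d$, which holds after $O(\ln M)$ epochs because $d<M$. Thus the lag is always $O(d\ln M)$.

Let $Ad\ln M\le t\le T$, so that the lag is at most $\eta t$. The last completed epoch $j$ satisfies $t_j\le t$ and $\mathrm e^{\eta(j+1)}\ge(1-2\eta)t$. In particular, $j/J=\ln t/\ln T+O(1/\ln T)$.

Consider the last $\lceil\eta^{-1}\ln(1/\eta)\rceil$ indices $i\le j$, which exist for large $A$. Their $t_i$ sum to at least $(1-\eta)\mathrm e^{\eta j}/\eta$. By uniform continuity of $g_k$, each of them has
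$$w_i\ge(1-\eta)(1-2\eta)^2\,\frac{\eta\,g_k(\ln t/\ln T)}{\gamma_k\ln T}.$$
Therefore,
$$P_j\ge(1-9\eta)\,\frac{t\,g_k(\ln t/\ln T)}{\gamma_k\ln T}.\tag{6}$$

*Step 4: The actual run.* Let $M_k$ be the size of class $k$. Consider the event that the conclusion of Lemma 3 holds, that $M_k\le(1+\eta)Mp_k$, and that $|\bar X_a^{(t)}-\mu_{C_a}|\le r_t$ for all $a$. Its complement has probability $O(M^{-8})$.

On this event, the actual and ideal runs coincide, and the projection does not increase the error. The error of agent $a$ is always at most $r_t+|\bar X_a^{(t)}-\mu_{C_a}|$, which has fourth moment $O(t^{-2}\ln^2M)$. Using (5) on the event and the Cauchy–Schwarz inequality on its complement,
$$R_k(t)=\frac1{Mp_k}\sum_a\mathbb E\big[\mathbb 1\{C_a=k\}(\hat\mu_a^{(t)}-\mu_k)^2\big]\le\frac{(1+\eta)^2\sigma^2}{c_kM'P_j}+O\Big(\frac{\ln M}{M^4t}\Big).$$
The claim follows from (3), (6), and $M'\ge(1-\eta)M$. ∎

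### C. Converse

In this subsection, every agent may see the whole transcript. Choose centers $\mu_k^0$ with gaps larger than $\Delta$ and with $\mu_k^0\pm\sigma\in[-L,L]$. For $\theta\in[-\rho_0,\rho_0]^K$, let $D_k$ be the law on the two points $\mu_k^0\pm\sigma$ with mean $\mu_k=\mu_k^0+\theta_k$. We fix $\rho_0\in(0,\sigma/2]$ small enough that all these tuples belong to $\mathcal D$. Then $\sigma_k^2=\sigma^2-\theta_k^2$, a sample $X\sim D_k$ has score $(X-\mu_k)/\sigma_k^2$, and $|X-\mu_k|\le2\sigma_k$.

Let $I_k(t)$ be the Fisher information about $\theta_k$ in $(X_a^{(1)},\dots,X_a^{(t)},\Pi_t)$ given $C_a=k$, averaged over $a\in[M]$.

**Lemma 4.** Fix an $\epsilon$-private algorithm and $\theta$. Then $\sigma_k^2I_k(t)=t+U_k(t)$, where $U_k$ is nondecreasing and $U_k(0)=0$. Moreover, for every integer $n\ge1$ and every multiple $T$ of $n$, there is $c\in\mathcal B$ such that, for all $k$,
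$$\sum_{j=1}^{T/n}\frac{U_k(jn)-U_k((j-1)n)}{jn}\le Mc_k+O\Big(\frac M{\sqrt n}+\sqrt M\Big).\tag{7}$$
The implied constant depends only on $\epsilon$ and $p$.

*Proof:* Let the *record* $H_b$ of agent $b$ consist of its class and its first $T$ samples.

*Step 1: Posteriors.* Records take finitely many values. Each message therefore has a density with respect to the average of its kernel over the sender's possible records. It follows that every initial segment $y$ of the transcript has a conditional density of the form $\prod_bq_b(y,H_b)$, where $q_b$ collects the factors of the messages sent by $b$. Given $y$, the records are thus independent, and the posterior of $H_b$ is its prior reweighted by $q_b(y,\cdot)$. This posterior has the following properties.

- (P1) It changes only when $b$ sends a message.
- (P2) It is unaffected by further conditioning on $H_a$, for $a\ne b$.
- (P3) Under it, given $C_b$, the samples that have not yet arrived still have their prior law.
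- (P4) Almost surely, its density with respect to the prior is proportional to $1+\lambda f_y(H_b)$ for some $f_y$ with values in $[0,1]$.

For (P4), fix records of the other agents whose factors are positive. Definition 1 then gives $\max q_b(y,\cdot)\le \mathrm e^\epsilon\min q_b(y,\cdot)$ for almost every $y$.

*Step 2: Fisher information.* Fix $k$, and let
$$S_b(t)=\mathbb 1\{C_b=k\}\sum_{i\le t}\frac{X_b^{(i)}-\mu_k}{\sigma_k},\qquad\hat S_b(t)=\mathbb E[S_b(t)\mid\Pi_t].$$
By (P3), $\hat S_b(t)=\mathbb E[S_b(T)\mid\Pi_t]$. The score of an observation is the conditional expectation of the score of the complete data. By (P2), the score of agent $a$'s observation given $C_a=k$ is therefore
$$\sigma_k^{-1}\Big(S_a(t)+\sum_{b\ne a}\hat S_b(t)\Big).$$

Condition on $H_a$, and update the $\hat S_b$, $b\ne a$, after every message. By (P2), they are martingales that start at zero. By (P1), no two of them move at the same message. Hence, they are orthogonal to each other and to $S_a(t)$. This proves the first claim, with
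$$U_k(t)=\frac1M\sum_a\sum_{b\ne a}\mathbb E[\hat S_b(t)^2\mid C_a=k].$$

*Step 3: Causality.* Let $\xi_{b,k}\in\mathbb R^{T/n}$ have coordinates $(S_b(jn)-S_b((j-1)n))/\sqrt n$. Put $\hat\xi_{b,k}(j)=\mathbb E[\xi_{b,k}\mid\Pi_{jn}]$ and $\hat\xi_{b,k}=\hat\xi_{b,k}(T/n)$. This is a vector martingale, also given $H_a$ for $a\ne b$.

By (P3), only the first $j$ coordinates of $\hat\xi_{b,k}(j)$ can be nonzero. Their sum is $\hat S_b(jn)/\sqrt n$. The Cauchy–Schwarz inequality gives
$$\frac{\big(\hat S_b(jn)-\hat S_b((j-1)n)\big)^2}{jn}\le\|\hat\xi_{b,k}(j)-\hat\xi_{b,k}(j-1)\|^2.$$
Take expectations given $C_a=k$, and sum over $j$ using the orthogonality of martingale increments. The left-hand side of (7) is then at most
$$\frac1M\sum_a\mathbb E\Big[\sum_b\|\hat\xi_{b,k}\|^2\Bigm|C_a=k\Big]=\mathbb E\Big[\frac{M_k}{Mp_k}\sum_b\|\hat\xi_{b,k}\|^2\Big].\tag{8}$$

*Step 4: Reduction to a design.* Fix $b$ and a complete transcript $y$, and write $\mathbb E_k$ for the prior expectation given $C_b=k$. Define $z=z(y)$ by $Q(z_k)=\mathbb E_kf_y$ for $k\in[K]$. The posterior density of $H_b$ is $(1+\lambda f_y)/\bar N(z)$, so
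$$\Pr[C_b=k\mid y]=p_kN(z_k)/\bar N(z).$$
This probability has mean $p_k$. Hence, $\omega_b(\mathrm dz)\triangleq\Pr[z(\Pi_T)\in\mathrm dz]/\bar N(z)$ is a design.

Let $v$ be a unit vector and $V=\langle v,\xi_{b,k}\rangle$. Under the prior given $C_b=k$, the RV $V$ has variance $1$ and is a sum of independent centered terms bounded by $2/\sqrt n$. For finite $z_k$, we have $f_yV\le z_kf_y+(V-z_k)_+$. Lemma 2(b) gives
$$\mathbb E_k[f_yV]\le z_kQ(z_k)+\mathbb E(G-z_k)_++\frac6{\sqrt n}=\varphi(z_k)+\frac6{\sqrt n}.$$
For infinite $z_k$, the function $f_y$ is constant on class $k$, and $\mathbb E_k[f_yV]=0$. Since $\langle v,\hat\xi_{b,k}\rangle=p_k\lambda\,\mathbb E_k[f_yV]/\bar N(z)$ for every $v$, we obtain
$$\|\hat\xi_{b,k}\|\le\beta_k(z)+6\lambda/\sqrt n.$$

Thus $\|\hat\xi_{b,k}\|=O(1)$ and $\mathbb E\|\hat\xi_{b,k}\|^2\le c_k(\omega_b)+O(n^{-1/2})$. Also, $\mathbb E|M_k/(Mp_k)-1|=O(M^{-1/2})$. Substituting into (8) proves (7), with $c$ given by the design $M^{-1}\sum_b\omega_b$. ∎

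The next theorem is the resulting bound on the total speed-up. It places no upper limit on the horizon.

**Theorem 2.** For every $M\ge2$, there is a prior on $\mathcal D$ with the following property. For every $\epsilon$-private algorithm and every $T\ge M^2$, there is $c\in\mathcal B$ such that the prior averages $\bar R_k(t)$ of $R_k(t)$ satisfy
$$\sum_{t=M^2}^T\frac1{t+1}\cdot\frac{\sigma^2}{t\,\bar R_k(t)}\le Mc_k+O(\sqrt M+\ln T),\qquad k\in[K].\tag{9}$$

*Proof:* Draw the $\theta_k$ independently from the density in Lemma 2(a), with $\theta_0=0$ and $\rho=\rho_0M^{-1/4}$. Apply that lemma to $\theta_k$, for each agent $a$ given $C_a=k$ and with the other coordinates of $\theta$ fixed. Averaging by Jensen's inequality gives
$$\frac1{\bar R_k(t)}\le\mathbb E_\theta\Big[\frac{t+U_k(t)}{\sigma_k^2}\Big]+\frac{\pi^2}{\rho^2}.\tag{10}$$
Here, $\sigma^2/\sigma_k^2=1+O(M^{-1/2})$ and $\pi^2/\rho^2=O(\sqrt M)$.

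Use Lemma 4 with $n=M$, extending the algorithm silently so that its horizon is a multiple of $M$. Let $\delta_j=U_k(jM)-U_k((j-1)M)$. Then $U_k(t)$ is at most the sum of the $\delta_j$ with $(j-1)M<t$. Since $\sum_{t\ge s}1/(t(t+1))=1/s$,
$$\sum_{t=M^2}^T\frac{U_k(t)}{t(t+1)}\le\sum_j\frac{\delta_j}{\max(M^2,(j-1)M)}\le\Big(1+\frac1M\Big)\sum_j\frac{\delta_j}{jM}.$$
By (7), this is at most $Mc_k+O(\sqrt M)$ for some $c\in\mathcal B$ that depends on $\theta$. As $\mathcal B$ is closed and convex, a bound of the same form holds after averaging over $\theta$. Multiplying (10) by $\sigma^2/(t(t+1))$ and summing gives (9). ∎

*Proof of Theorem 1(ii):* Suppose that $g$ is supported on $[M^2,T]$. The left-hand side of (9) is then at least
$$\frac M{\ln T}\sum_{t=M^2}^T\frac{g_k(\ln t/\ln T)}{t+1}=M(\gamma_k+o(1)),$$
where $o(1)\to0$ as $A\to\infty$, uniformly over the admissible $M$ and $T$. The right-hand side is $M(c_k+O(A^{-1/2}))$. If this happened for arbitrarily large $A$, compactness would give $c\in\mathcal B$ with $\gamma_k\le c_k$ for all $k$. Then $\gamma\in\mathcal B$, a contradiction. ∎

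We now evaluate the optimum for the average MSE, which is the criterion used in [5]. For $x>0$, let $\zeta(x)$ be the unique positive solution of $\zeta=x\,\mathbb E(G-\zeta)_+$, that is,
$$\zeta=x\big(\varphi(\zeta)-\zeta Q(\zeta)\big).$$

**Corollary 1.** Let $p_k=1/K$ for all $k$. Let $s^*$ be the supremum of all $s$ for which some $\epsilon$-private algorithm has $R(t)\le\sigma^2/(st)$ for all $D\in\mathcal D$ and $M^2\le t\le T$. Suppose that $M\to\infty$, $\ln T/\ln M\to\infty$, and $\ln T=o(M/\ln M)$. Then, on any sequence of connected graphs,
$$s^*=(c^*+o(1))\frac M{\ln T},\qquad c^*=\max_{i\in[K]}\frac1{iK}\,\zeta\!\left(\frac{i(\mathrm e^\epsilon-1)}K\right)^{2}.\tag{11}$$

*Proof:* Let $\Gamma=\max_z\sum_k\beta_k(z)^2$, attained at $z^*$. Since $\bar N\,\mathrm d\omega$ is a probability measure, $\sum_kc_k\le\Gamma$ on $\mathcal B$. Placing mass $1/(K\bar N(z^*))$ on each of the $K$ cyclic shifts of $z^*$ gives a design with $c_k(\omega)=\Gamma/K$ for all $k$.

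Theorem 1(i) with constant profiles gives $s^*\ge(\Gamma/K-o(1))M/\ln T$. Theorem 2 gives the matching upper bound, because $(\sum_kp_k\bar R_k)^{-1}\le\sum_kp_k/\bar R_k$. It remains to compute
$$\Gamma=\max_z\frac{(\lambda/K)^2\sum_k\varphi(z_k)^2}{\big(1+(\lambda/K)\sum_kQ(z_k)\big)^2}.$$

All coordinates of a maximizer are nonnegative, since reflecting a negative coordinate lowers the denominator. Suppose two finite coordinates $z_k\ne z_l$ occur. As a function of $Q(z)$, the quantity $\varphi(z)^2$ has first derivative $2z\varphi(z)$ and second derivative $2(z^2-1)$. Varying the two coordinates with $Q(z_k)+Q(z_l)$ fixed shows that
$$z_k\varphi(z_k)=z_l\varphi(z_l)\quad\text{and}\quad z_k^2+z_l^2\le2.$$
The equality implies that $z_k^2$ and $z_l^2$ are positive and have logarithmic mean $1$. Their arithmetic mean is then strictly larger than $1$, which is a contradiction.

Thus some number $i$ of coordinates share a value $z$, and the others are $+\infty$. With $x=i\lambda/K$, the objective equals $i^{-1}\big(x\varphi(z)/(1+xQ(z))\big)^2$. For $\zeta=\zeta(x)$, the function $x(\varphi(z)-\zeta Q(z))$ is maximized at $z=\zeta$, with value $\zeta$. Equivalently, $\max_zx\varphi(z)/(1+xQ(z))=\zeta(x)$. Hence, $\Gamma/K=c^*$. ∎

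### D. Benchmarks

The local approach has $R(t)=t^{-1}\sum_kp_k\sigma_k^2$. When single samples are protected, [5, Cor. 1] improves this leading constant for a fixed network. No such improvement exists when whole streams are protected.

**Corollary 2 (Local).** Fix $M$, a graph, and an $\epsilon$-private algorithm that runs forever. Then there is $D\in\mathcal D$ with
$$\limsup_{t\to\infty}\,tR(t)\ge\sum_kp_k\sigma_k^2.$$

*Proof:* Otherwise, the cube $[-\rho_0,\rho_0]^K$ is covered by the sets
$$\Theta_r=\Big\{\theta:\ tR(t)\le\sum_kp_k\sigma_k^2-1/r\ \text{ for all }t\ge r\Big\},\qquad r=1,2,\dots$$
These sets are closed, because $R(t)$ is either a polynomial in $\theta$ or identically infinite. By Baire's theorem, some $\Theta_r$ contains a cube with nonempty interior. Shrink this cube until each $\sigma_k^2$ varies on it by less than $1/r$.

Lemma 4 with $n=1$ gives $\sum_{t\ge1}(U_k(t)-U_k(t-1))/t=O(M)$. Hence, $U_k(t)/t$ is uniformly bounded, and it tends to zero by Kronecker's lemma. Apply (10) with the product prior of Lemma 2(a) on the small cube. By dominated convergence, $\liminf_tt\bar R_k(t)$ is at least the minimum of $\sigma_k^2$ on that cube. This contradicts the definition of $\Theta_r$. ∎

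A second benchmark is to run an existing user-level estimator repeatedly on fresh groups of agents. Call an algorithm *one-shot* if each agent sends at most one message whose kernel depends on its samples, and the earlier messages determine which one this is. This includes all sequentially interactive protocols.

**Proposition 2 (One-shot).** For one-shot $\epsilon$-private algorithms, (9) also holds with $p_k$ in place of $c_k$.

*Proof:* The posterior of $H_b$ equals its prior until that message is sent, so $\hat S_b$ jumps at most once. If the jump occurs at time $t$, its second moment given the past is at most $\mathbb ES_b(t)^2=p_kt$. Thus $\sum_t(U_k(t)-U_k(t-1))/t\le Mp_k$. This bounds the left-hand side of (7), and the proof of Theorem 2 applies. ∎

We have $\zeta(x)\sim x/\sqrt{2\pi}$ as $x\to0$ and $\zeta(x)^2\sim2\ln x$ as $x\to\infty$. Hence, $c^*\sim\epsilon^2/(2\pi K^2)$ for small $\epsilon$, and $c^*\sim2\epsilon/K$ for large $\epsilon$. One-shot algorithms cannot exceed the constant $1/K$, so they lose a factor that grows without bound in $\epsilon$.

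## V. Numerical Results

Table I evaluates (11) for the finite privacy levels considered in [5], with one class and with three equally likely classes as in that work. The entries are values of the formula, not simulation results.

**Table I.** The constant $c^*$ in (11).

| $\epsilon$ | $K=1$ | $K=3$ | Maximizing $i$ for $K=3$ |
|---|---|---|---|
| 1 | 0.158 | 0.0176 | 3 |
| 2 | 0.619 | 0.0716 | 2 |
| 4 | 2.30 | 0.431 | 1 |

The last column describes the optimal design. A reporter selects $i$ classes, favoring sets that contain its own, and its reports count only toward the selected classes. At $\epsilon=1$, it is best to spend no privacy on this selection. At $\epsilon=4$, it is best to select a single class, and both constants already exceed the one-shot limit $1/K$.

These constants are asymptotic, and we have not optimized the constant $A$ in Theorem 1. The theorem assumes that the class probabilities are known. It leaves open the exact constants for horizons shorter than $M^A$ or longer than $\exp(M/(A\ln M))$.
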